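# Polynomial and exponential evaluation bounds for common solutions of pseudo-contractive fixed point problems and variational inequalities in finite-dimensional Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the evaluations needed to approximate a fixed point of a continuous pseudo-contractive mapping $T$ that also solves a continuous monotone variational inequality on a convex set $C$. The space has dimension $d$, and its moduli of convexity and smoothness are of power type. We assume that a common solution lies within distance one of the starting point, that $T(C)\subset C$, and that $T$ is a self-mapping of a closed convex set containing the $\rho$-neighbourhood of $C$. We give a deterministic method that makes both residuals at most $\varepsilon$ with a number of resolvent evaluations polynomial in $d$, $\log(1/\varepsilon)$ and $\log(1/\rho)$. Its output is also $\varepsilon$-optimal, for a given convex function, against all common solutions within that distance. For Lipschitz data, plain evaluations suffice. If in addition the space is $\ell_p^d$ with $p$ even and $T$ is defined everywhere, the number of arithmetic operations is polynomial too. The neighbourhood is essential: in $\ell_p^d$ with $1<p<\infty$, $p\ne2$, methods that evaluate only on $C$ need exponentially many evaluations in $d$ to reach a fixed accuracy, even if they are randomized.

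**Mathematics Subject Classification:** 47H09; 47H10; 47J20; 68Q25.

**Keywords:** pseudo-contractive mapping, monotone mapping, variational inequality, ellipsoid method, oracle complexity

## 1. Introduction

Variational inequalities and fixed point equations are two standard descriptions of equilibrium, and many models impose both. Monotonicity does not depend on a norm, whereas a mapping is often nonexpansive only for a particular norm, which need not be Euclidean. A method for the combined problem must then work with two different geometries.

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with normalized duality mapping $J$. A mapping $A:C\to E^*$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$. We write $VI(C,A)$ for the set of $u\in C$ such that
$$\langle y-u,Au\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
A mapping $T$ is *pseudo-contractive* if
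$$\langle Tx-Ty,J(x-y)\rangle\le\|x-y\|^2\tag{1.2}$$
on its domain. Every nonexpansive mapping is pseudo-contractive. The fixed point set is denoted by $F(T)$, and we put $\mathfrak F=F(T)\cap VI(C,A)$.

In a Hilbert space, Chamnarnpan and Kumam [1], following Marino and Xu [2] and Zegeye and Shahzad [3], studied the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+[(1-\delta_n)I-\alpha_nB]T_{r_n}F_{r_n}x_n,\tag{1.3}$$
where $T_r$ and $F_r$ are the resolvents of the two problems. When $B-\gamma f$ is the gradient of a strongly convex function, the scheme selects the minimizer of that function on $\mathfrak F$.

The obstacle in other spaces is the following. An evaluation of $A$ at $x$ confines every $z\in\mathfrak F$ to the half-space $\langle x-z,Ax\rangle\ge0$. An evaluation of $T$ gives
$$\langle x-Tx,J(x-z)\rangle\ge0,\tag{1.4}$$
which in general is a nonconvex condition on $z$. Takahashi and Zembayashi [4] and Shahzad and Zegeye [5] work instead with relatively nonexpansive mappings, a different class that does produce half-spaces. Matsushita and Takahashi [6] treat nonexpansive mappings by projecting onto sets built from
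$$\overline{\operatorname{conv}}\{y\in C:\|y-Ty\|\le t_n\|x_n-Tx_n\|\},\tag{1.5}$$
whose definition involves all the values of $T$.

In dimension $d$, ellipsoid methods need only polynomially many evaluations in $d$ and $\log(1/\varepsilon)$. They were applied to variational inequalities by Lüthi [7], to Euclidean contractions by Huang, Khachiyan and Sikorski [8], and to inclusions given by resolvents by Soleymani, Farina and Jaillet [9]. For the fixed point problem alone, polynomial query bounds were proved by Chen, Li and Yannakakis [10] in $\ell_\infty^d$ and by Haslebacher, Lill, Schnider and Weber [11] in every $\ell_p^d$. These last methods return some approximate fixed point and do not accommodate a second constraint. For the combined problem in $\ell_p^d$, $p\neq2$, we know of no earlier bound that is subexponential in $d$.

We show that the answer depends on where $T$ may be evaluated. Assume that the moduli of convexity and smoothness are of power type. If evaluations are allowed in a neighbourhood of the invariant set $C$, even an exponentially thin one, then polynomially many suffice (Theorem 3.1). If they are confined to $C$, then exponentially many are needed in $\ell_p^d$ for every $p\in(1,\infty)\setminus\{2\}$ (Theorem 4.1). In a Hilbert space this distinction does not arise.

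## 2. Preliminaries

Let $E$ be $\mathbb R^d$ with a norm $\|\cdot\|$ and closed unit ball $\mathbb B$. The standard inner product $\langle\cdot,\cdot\rangle$ identifies $E^*$ with $\mathbb R^d$. The Euclidean norm is $|\cdot|$, and $P_C$ is the Euclidean projection onto $C$. We use coordinates in which $\|x\|_\infty\le\|x\|\le\|x\|_1$. They exist by Auerbach's lemma, and in $\ell_p^d$ they are the usual ones. The dual norm satisfies the same inequalities. In particular, both norms satisfy
$$d^{-1/2}|x|\le\|x\|\le d^{1/2}|x|.\tag{2.1}$$

Let $\delta_E$ and $\rho_E$ be the moduli of convexity and smoothness [12]. For an integer $q\ge2$, we call $E$ *$q$-regular* if
$$\delta_E(t)\ge t^q\quad\text{and}\quad\rho_E(t^q)\le t^{q+1},\qquad0<t\le\tfrac12.\tag{2.2}$$
Any power-type bounds on the two moduli imply (2.2), with $q$ depending only on those bounds. The classical estimates for $L^p$ give (2.2) for $\ell_p^d$, and for all finite-dimensional subspaces of $L^p$, when $q\ge3\max\{p,p/(p-1)\}$.

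In this section $E$ is $q$-regular, $D\subset E$ is closed and convex, and $T:D\to D$ is continuous and pseudo-contractive. We write $j(u)=Ju/\|u\|$ for $u\neq 0$, and $G_ry=y+r(y-Ty)$ for $r>0$. A point $y\in D$ is *$\delta$-fixed* if $\|y-Ty\|\le\delta$. By (1.2),
$$\langle G_ry-G_ry',J(y-y')\rangle\ge\|y-y'\|^2,\qquad\|y-y'\|\le\|G_ry-G_ry'\|.\tag{2.3}$$

**Lemma 2.1.** *For every $x\in D$ there is a unique $T_rx\in D$ with $G_rT_rx=x$. The mapping $T_r$ is nonexpansive, $F(T_r)=F(T)$, and*
$$\|T_rx-y\|\le\|x-y\|+r\|y-Ty\|,\quad\forall y\in D.\tag{2.4}$$
*Every closed convex $T$-invariant subset of $D$ is $T_r$-invariant.*

*Proof.* A continuous self-mapping of a nonempty closed convex set that satisfies (1.2) with a factor smaller than one on the right has a fixed point [13]. Apply this to $y\mapsto(x+rTy)/(1+r)$, on $D$ or on the invariant subset. The rest follows from (2.3). □

**Lemma 2.2.** [1, Lemmas 2.4 and 2.5] *Let $A:C\to\mathbb R^d$ be continuous and monotone. For every $x\in\mathbb R^d$ there is a unique $u=F_1x\in C$ with $\langle y-u,Au+u-x\rangle\ge0$ for all $y\in C$.*

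For $C\subset D$, we call $u\in C$ an *$\varepsilon$-solution* if
$$\|u-T_1u\|\le\varepsilon\quad\text{and}\quad\langle y-u,Au\rangle\ge-\varepsilon\|y-u\|,\quad\forall y\in C.\tag{2.5}$$
Then $u$ is within $\varepsilon$ of the $\varepsilon$-fixed point $T_1u$. If $T$ is $L$-Lipschitz, then $u$ itself is $(L+2)\varepsilon$-fixed.

The next lemma is the shallow-cut step of Yudin and Nemirovski.

**Lemma 2.3.** [14, Section 3.3] *There is an absolute constant $c_1>0$ with the following property. For $k\geq1$ and a unit vector $g\in\mathbb R^k$, the set $\{\omega:|\omega|\le1,\ \langle\omega,g\rangle\le1/(2k)\}$ lies in an ellipsoid whose volume is at most $e^{-c_1/k}$ times that of the unit ball. The ellipsoid is given by an explicit formula involving arithmetic operations and square roots.*

**Lemma 2.4.** *If $0<t\le\frac12$, $u\ne0$ and $\|v\|\le t^q\|u\|$, then*
$$\|u-v\|\le\|u\|-\langle v,j(u)\rangle+2t\|v\|.$$

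*Proof.* Since $\rho_E$ is convex and vanishes at $0$, (2.2) gives $\|u-v\|+\|u+v\|\le2\|u\|+2t\|v\|$. Also $\|u+v\|\ge\|u\|+\langle v,j(u)\rangle$. □

The approximate convexity of sets of approximate fixed points goes back to Bruck [15]. We need a form in which the residual is multiplied by a factor independent of $\delta$, because the estimate will be used polynomially many times in succession.

**Lemma 2.5.** *Let $R\ge1$, $0<\eta\le1$ and $\delta>0$. Every convex combination of $\delta$-fixed points in $R\mathbb B$ is within $\eta$ of a $\delta(8dR/\eta)^{qd}$-fixed point.*

*Proof.* Put $\eta'=\eta/d$ and $\gamma=\frac12\eta'(\eta'/4R)^q$. First let $y,y'$ be $\delta$-fixed, with $l=\|y-y'\|\le3R$, and let $w\in[y,y']$. Put $r=\gamma/\delta$, $u=T_rw$ and $s=\|u-w\|$.

By (2.4), both $u$ and $w$ lie in the balls about $y$ and $y'$ of radii $\|w-y\|+\gamma$ and $\|w-y'\|+\gamma$. These radii add up to $l+2\gamma\le4R$, and so $s\le l+2\gamma$. Applying uniform convexity to $(u+w)/2$ in each ball gives
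$$l\le(1-\delta_E(s/4R))(l+2\gamma).$$
Hence $s\,\delta_E(s/4R)\le2\gamma$, and (2.2) yields $s\le\eta'$. Moreover,
$$\|u-Tu\|=s/r\le\delta(8dR/\eta)^q.$$

By Carathéodory's theorem, a general convex combination is $w_d$, where $w_0=y_0$, $w_i=(1-\lambda_i)w_{i-1}+\lambda_iy_i$, and the $y_i\in R\mathbb B$ are $\delta$-fixed. Put $u_0=y_0$. Obtain $u_i$ by applying the two-point case, with the current residual bound, to $(1-\lambda_i)u_{i-1}+\lambda_iy_i$. Inductively, $\|u_{i-1}-y_i\|\le3R$, $\|u_i-w_i\|\le i\eta'$, and $u_i$ is $\delta(8dR/\eta)^{qi}$-fixed. □

The last two lemmas adapt the centerpoint method of [10, 11] to our norms and domains.

**Lemma 2.6.** *Let $D'\subset E$ be nonempty, compact and convex, and let $W\subset E$ be finite and nonempty. There is $y\in D'$ such that, for each $y'\in D'$, the inequality $\langle y-y',J(y-w)\rangle\le0$ holds for at least a fraction $1/(d+1)$ of the points $w\in W$.*

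*Proof.* Let $\Omega(y')$ be the set of $y\in D'$ with this property for a given $y'$. It is closed because $J$ is continuous. Suppose that $y$ is a convex combination of points $y_i'\in D'$. We may assume that there are at most $d+1$ of them. For each $w$, a convex combination of the numbers $\langle y-y_i',J(y-w)\rangle$ vanishes, so one of them is nonpositive. Hence $y\in\Omega(y_i')$ for some $i$. By the Knaster–Kuratowski–Mazurkiewicz theorem and compactness, all the sets $\Omega(y')$ have a common point. □

**Lemma 2.7.** *Let $T$ be $L$-Lipschitz, $x\in D$, $R\ge1$, $\|T_rx-x\|\le R$ and $0<\xi\le1$. Put $L'=1+r(1+L)$. A point $y\in D$ with $\|G_ry-x\|\le\xi$ can be found with $O(qd^2\log(4L'R/\xi))$ evaluations of $T$.*

*Proof.* Put $\zeta=\xi(4L')^{-q-2}$ and $D'=D\cap(x+3R\mathbb B)$. Start with a $\zeta$-net $W$ of $x+R\mathbb B$ having at most $(3R/\zeta)^d$ points, and let $w^*\in W$ be within $\zeta$ of $T_rx$. Choose $y$ by Lemma 2.6 and evaluate $v=G_ry-x$. Stop if $\|v\|\le\xi$. Otherwise delete all $w\in W$ with $\langle v,J(y-w)\rangle\le0$, and repeat.

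Taking $y'=x$ in Lemma 2.6 gives $w\in W$ with $\|y-w\|\le\|x-w\|$, so $\|y-x\|\le2R$. Also
$$y-\frac{v}{1+r}=\frac{x+rTy}{1+r}\in D.$$
Thus $y-\lambda v\in D'$ for small $\lambda>0$, and each round deletes at least a fraction $1/(d+1)$ of $W$.

It remains to show that $w^*$ is never deleted. Put $u=y-T_rx$. By (2.3) and Lipschitz continuity, $\langle v,j(u)\rangle\ge\|u\|\ge\|v\|/L'>\xi/L'$. Let $v'$ be the positive multiple of $v$ with norm $(4L')^{-q}\|u\|$. Lemma 2.4 gives
$$\|u-v'\|\le\|u\|-\frac{\|v'\|}{2L'}<\|u\|-2\zeta.$$
Therefore $\|y-w^*-v'\|<\|y-w^*\|$, which implies $\langle v,J(y-w^*)\rangle>0$. □

## 3. Polynomial approximation theorems

The norm, the sets and the numerical parameters are regarded as known. Except in Corollary 3.4, we count only evaluations of the mappings and of the objective function. An evaluation of the objective returns its value and a subgradient.

**Theorem 3.1.** *Let $C\subset D$ be closed convex subsets of a $d$-dimensional normed space $E$. Let $T:D\to D$ be continuous and pseudo-contractive, and let $A:C\to E^*$ be continuous and monotone. Let $L\ge1$, and let $\Psi:E\to\mathbb R$ be convex and $L$-Lipschitz on $4\mathbb B$. Assume that*

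*(C1) $E$ is $q$-regular;*

*(C2) $0\in C$ and $\mathfrak F\cap\mathbb B\ne\emptyset$;*

*(C3) either $T(C)\subset C$ and $C+\rho\mathbb B\subset D$ for some $\rho\in(0,1]$, or $D=E$, in which case we put $\rho=1$.*

*Then, for $0<\varepsilon\le1$, a deterministic method finds an $\varepsilon$-solution $u$ with*
$$\Psi(u)\le\Psi(z)+\varepsilon,\quad\forall z\in\mathfrak F\cap\mathbb B,\tag{3.1}$$
*using at most*
$$\Big(qd\log_2\frac{2L}{\rho\varepsilon}\Big)^{c}\tag{3.2}$$
*evaluations of $T_1$, $F_1$ and $\Psi$, where $c$ is an absolute constant. If $T$ and $A$ are $L$-Lipschitz, the same holds with evaluations of $T$ and $A$ in place of $T_1$ and $F_1$.*

**Remark.** (1) Condition (C2) is a normalization, obtained by translation and scaling. (2) Finitely many evaluations cannot in general locate $F(T)$. The method therefore works with a chain of sets of approximate fixed points and never assumes that consecutive sets are close to each other.

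*Proof.* Put $S=T_1$ in the resolvent version and $S=T$ in the Lipschitz version. Put $C_0=C$ in the first case of (C3) and $C_0=E$ in the second. Then $S:D\to D$ is $L$-Lipschitz and pseudo-contractive, $S(C_0)\subset C_0$, and $C_0+\rho\mathbb B\subset D$. The set $Z=F(S)\cap C_0\cap\mathbb B$ contains $\mathfrak F\cap\mathbb B$. Let $\varepsilon_0=\varepsilon/(20d^2L)$. Steps 1–4 prove the following assertion.

**(★)** *Within a bound of the form (3.2), one can propose points $x_1,x_2,\dots\in D$ with $\|x_i-Sx_i\|\le\varepsilon_0$, receiving after each proposal an arbitrary Euclidean unit vector $g_i$, in such a way that every $z\in Z$ satisfies $\langle z-x_i,g_i\rangle\ge-\varepsilon_0$ for some $i$.*

For a large absolute integer $c_0$, define
$$\Gamma=\Big(\frac{2dL}{\rho\varepsilon_0}\Big)^{c_0q},\qquad\tau_i=\Gamma^{-(d+8)i},\qquad\eta=\tau_{d+1},\qquad\ell=\Big\lceil\log_2\frac{8d\Gamma^3}{\tau_d}\Big\rceil,$$
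$$\beta=16d^2\ell,\qquad h=\frac1{32d\beta^2},\qquad N=\Big\lceil\frac{\ell}{\beta h^2}\Big\rceil+2,\qquad n_*=(d\ell+1)(N+1)+1.$$
The numbers $\ell,\beta,1/h,N,n_*$ are bounded by fixed polynomials in $d$ and $\log\Gamma$. Any fixed polynomial in $d$, $\log\Gamma$, $L$, $1/\rho$, $1/\varepsilon_0$ and $(4d)^q$ is smaller than $\Gamma^{1/4}$ when $c_0$ is large enough. We use this finitely many times without further comment.

**Step 1.** We construct approximate retractions along a chain of sets.

Put $M=(32d\Gamma/\eta)^{qd}$ and $\delta_{n_*}=1/(M\Gamma)$. For $0\le\nu<n_*$, put $\delta_\nu=\eta\delta_{\nu+1}/(4M\Gamma)$ and $r_\nu=\Gamma/\delta_{\nu+1}$. Define
$$K_\nu=\{y\in D:\ \|y-Sy\|\le\delta_\nu,\ \ \|y\|\le1+4\nu,\ \ \operatorname{dist}(y,C_0)\le2\nu\Gamma^{-2}\}.$$
These sets are compact, $Z\subset K_0\subset\dots\subset K_{n_*}$, and their Euclidean diameters are at most $\Gamma$.

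Let $\nu<n_*$. Call $x$ *admissible* if $\|x\|\le2+4\nu$ and $\operatorname{dist}(x,C_0)\le(2\nu+1)\Gamma^{-2}$. Such a point lies in $D$. Since $S$ has a fixed point in $\mathbb B$, its resolvent satisfies $\|S_{r_\nu}x\|\le\|x\|+2$. By Lemma 2.7, applied to $S$ with $R=\Gamma$, we can compute $y=Q_\nu x\in D$ with
$$\|y+r_\nu(y-Sy)-x\|\le\eta/4.$$
For inadmissible $x$, put $Q_\nu x=Q_\nu0$. We claim that
$$Q_\nu x\in K_{\nu+1},\quad\forall x\in E,\tag{3.3}$$
and
$$\|Q_\nu x-w\|\le\|x-w\|+\eta\quad\text{if }w\in\operatorname{conv}K_\nu\text{ and }\|x-w\|\le\Gamma^{-2}.\tag{3.4}$$

For admissible $x$, (2.3) gives $\|y-S_{r_\nu}x\|\le\eta/4$, and Lemma 2.1 gives $\operatorname{dist}(S_{r_\nu}x,C_0)\le\operatorname{dist}(x,C_0)$. Also $\|y-Sy\|\le(\|x\|+\|y\|+1)/r_\nu\le\delta_{\nu+1}$. This proves (3.3).

In (3.4), $x$ is admissible. By Lemma 2.5, there is an $M\delta_\nu$-fixed point $u$ of $S$ within $\eta/4$ of $w$. Since $r_\nu M\delta_\nu=\eta/4$, (2.4) gives
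$$\|y-w\|\le\|S_{r_\nu}x-u\|+\frac\eta2\le\|x-u\|+\frac{3\eta}4\le\|x-w\|+\eta.$$
Finally, $\log r_\nu=O(n_*qd\log(1/\eta))$, so each value of $Q_\nu$ costs polynomially many evaluations.

**Step 2.** We find an affine subspace in which a long part of the chain contains a ball, and outside which it is much thinner than that ball.

We use a volume-increasing exchange in the spirit of Lenstra [16]. Put $y_0=Q_00$. We maintain a level $n$ and linearly independent vectors $v_1,\dots,v_k$ with $y_0,y_0+v_i\in K_n$. Initially $n=1$ and $k=0$. The *weight* of the family is the $k$-volume of its parallelepiped divided by $\tau_1\cdots\tau_k$. The empty family has weight one. Put
$$a=y_0+\frac1{2d}\sum_{i=1}^kv_i.$$

In each round, if some $v_i$ has Euclidean distance less than $\tau_k/2$ from the span of the others, delete it. Otherwise compute the *test points*
$$y=Q_{n+N}(a+\lambda e),$$
where $e\in\{\pm e_1,\dots,\pm e_d\}$ and $\lambda\in[\eta,1]$ is a power of two. Write $y-y_0=\sum c_iv_i+v^\perp$, with $v^\perp$ orthogonal to all $v_i$. If some test point has $|v^\perp|>2\tau_{k+1}$, append $y-y_0$ to the family. Failing that, if some test point has $|c_i|>2$, replace $v_i$ by $y-y_0$. After one change, increase $n$ by $N+1$ and start a new round. Stop when no change applies.

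Every change at least doubles the weight, which never exceeds $(\Gamma/\tau_d)^d$. So there are at most $d\ell$ changes, and $n+N<n_*$ throughout.

Fix the final data. Put $V=a+\operatorname{span}\{v_i\}$, $\kappa=\tau_k/(4d)$ and $\tau=\Gamma^{-5}\tau_k$. Then
$$a+\sum c_iv_i\in\operatorname{conv}K_n\quad\text{if all }|c_i|\le\frac1{2d}.\tag{3.5}$$
Since no deletion applies, $|\sum c_iv_i|\ge\frac12\tau_k\max|c_i|$. Hence $\operatorname{conv}K_n$ contains the Euclidean ball of $V$ with centre $a$ and radius $\kappa$. We claim that
$$\text{every point of }\operatorname{conv}K_{n+N}\text{ is within Euclidean distance }\tau\text{ of }V.\tag{3.6}$$

We may assume $k<d$. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of the matrix with columns $v_i$. Complete its left singular vectors to an orthonormal basis $b_1,\dots,b_d$. Put $\sigma_{k+1}=\tau_{k+1}$. The ordering persists, because $\sigma_k\ge\tau_k/(2\sqrt d)$ when $k\geq1$. Let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}\{b_i,\dots,b_d\}$. Fix $\bar z\in K_{n+N}$ and put $H_i=|\Pi_i(\bar z-a)|$. We prove by induction that
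$$H_i\le\Gamma^{i+3}\sigma_i,\qquad1\le i\le k+1.\tag{3.7}$$
For $i=k+1$, this gives (3.6).

If $\sigma_i\ge\Gamma^{-3}$, then (3.7) follows from $H_i\le\Gamma$. If $i\ge2$ and $\sigma_{i-1}\le\Gamma\sigma_i$, it follows from $H_i\le H_{i-1}$. So assume that $\sigma_i<\Gamma^{-3}$, that $\sigma_l>\Gamma\sigma_i$ for all $l<i$, and that (3.7) fails for $i$.

Put $U=\operatorname{span}\{b_l:l<i\}$ and $t=\Gamma^{1/2}\sigma_i/H_i<\Gamma^{-i-5/2}$. Let $w$ minimize $\|\cdot\|$ on $t(\bar z-a)+U$. Then $j(w)$ vanishes on $U$. Since $|\Pi_iw|=\Gamma^{1/2}\sigma_i$, (2.1) gives
$$d^{-1/2}\Gamma^{1/2}\sigma_i\le\|w\|\le d^{1/2}\Gamma^{1/2}\sigma_i<\Gamma^{-2}.$$
By the induction hypothesis, the vector $u=w-t(\bar z-a)\in U$ satisfies
$$|\langle u,b_l\rangle|\le|w|+tH_l\le2d\Gamma^{-1/2}\sigma_l,\qquad l<i.$$
Thus $u=\sum c_lv_l$ with all $|c_l|\le2d^{3/2}\Gamma^{-1/2}\le1/(4d)$. By (3.5),
$$a+w=t\bar z+(1-t)\Big(a+\frac u{1-t}\Big)\in\operatorname{conv}K_{n+N}.$$

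Choose $e\in\{\pm e_1,\dots,\pm e_d\}$ with $\langle e,j(w)\rangle\ge1/d$, and a power of two $\lambda\in[\Gamma^{1/4}\sigma_i,2\Gamma^{1/4}\sigma_i]$. Then $\lambda\in[\eta,1]$ and $\lambda\le(4d)^{-q}\|w\|$. Lemma 2.4 gives $\|w-\lambda e\|\le\|w\|-\lambda/(2d)$. For the corresponding test point $y$, (3.4) yields
$$\|w\|-\langle y-a,j(w)\rangle\le\|a+w-y\|\le\|w\|-\frac\lambda{2d}+\eta.$$
Since $\eta\le\sigma_i$, we obtain
$$\langle y-a,j(w)\rangle\ge\Big(\frac{\Gamma^{1/4}}{2d}-1\Big)\sigma_i.\tag{3.8}$$
On the other hand, $y$ caused no change. Hence $y-a=\sum c_l'v_l+v^\perp$ with $|c_l'|\le3$ and $|v^\perp|\le2\sigma_i$. As $j(w)$ vanishes on $U$,
$$\langle y-a,j(w)\rangle\le\sqrt d\,|\Pi_i(y-a)|\le\sqrt d\,(3\sqrt d+2)\sigma_i\le5d\sigma_i.$$
This contradicts (3.8) and proves (3.6).

If $k=0$, the single proposal $a$ establishes (★), since $\tau\le\varepsilon_0$. From now on let $k\ge1$.

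**Step 3.** We obtain approximate values of a chain of convex functions on $V$.

Let $\pi$ be the orthogonal projection onto $V$. For $n\le\nu\le n+N$ and $x\in V$, put $X_\nu=\pi(\operatorname{conv}K_\nu)$ and
$$\gamma_\nu(x)=\inf\Big\{t>0:a+\frac{x-a}t\in X_\nu\Big\},\qquad f_\nu(x)=\max\{\gamma_\nu(x)-1,\Gamma^{-2}\}.$$
These functions are convex, and $\gamma_\nu$ is $(1/\kappa)$-Lipschitz for $|\cdot|$. Let $\mathcal B$ be the Euclidean ball of $V$ with centre $a$ and radius $2\Gamma$. For $n\le\nu<n+N$ and $x\in\mathcal B$, we compute a number $\hat f_\nu(x)\in[\Gamma^{-2},2\Gamma/\kappa]$ such that
$$\hat f_\nu(x)\le f_\nu(x),\qquad f_{\nu+1}(x)\le(1+\Gamma^{-1})\hat f_\nu(x).\tag{3.9}$$

Say that $y\in V$ *passes* if $|Q_\nu y-y|\le3d\tau$. By (3.4), (3.6) and $\eta\le\tau$, every point of $X_\nu$ passes. Conversely, if $y$ passes, then $\pi Q_\nu y\in X_{\nu+1}$ by (3.3), and so
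$$\gamma_{\nu+1}(y)\le1+3d\tau/\kappa\le1+\Gamma^{-4}.$$

Write $x(t)=a+(x-a)/t$. The point $x(2\Gamma/\kappa)$ passes. If $x(1+\Gamma^{-2})$ passes, put $t=1+\Gamma^{-2}$. Otherwise, $O(\ell)$ bisection steps give $t\ge1+\Gamma^{-2}$ and $t'\in(t,t+\Gamma^{-4}]$ such that $x(t)$ fails and $x(t')$ passes. Put $\hat f_\nu(x)=t-1$. The first inequality in (3.9) holds in both cases. The second follows from
$$\gamma_{\nu+1}(x)-1\le(t+\Gamma^{-4})(1+\Gamma^{-4})-1\le(t-1)(1+6\Gamma^{-2}).$$

**Step 4.** We turn these values into linear cuts and prove (★).

We run the ellipsoid method in $V$, starting from $\mathcal B$, for at most $\lceil d^2\ell/c_1\rceil+1$ iterations. Let $\Theta:\mathbb R^k\to V$ be an affine mapping that takes the unit ball onto the current ellipsoid.

We shall request values $\hat f_\nu(\Theta\omega)$ only for $|\omega|\le1/(2d)$. If a requested point lies outside $\mathcal B$, the iteration ends with a cut through that point which retains $\mathcal B$. Otherwise there are two cases.

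*Case 1: $\hat f_{n+N-1}(\Theta0)\le2\Gamma^{-2}$.* Propose $x=\Theta0$, receive $g$, and retain the half-space $\langle y-x,g\rangle\le0$. If this functional is constant on $V$, stop.

The proposal is legitimate. By (3.9), $\gamma_{n+N}(x)\le1+4\Gamma^{-2}$. So, by (3.6), $x$ is within Euclidean distance $5/\Gamma$ of $\operatorname{conv}K_{n+N}$. In particular $\operatorname{dist}(x,C_0)\le\rho$, and $x\in D$. By Lemma 2.5, $x$ is within $6\sqrt d/\Gamma$ of a $\Gamma^{-1}$-fixed point of $S$. Lipschitz continuity gives $\|x-Sx\|\le\varepsilon_0$.

*Case 2: $\hat f_{n+N-1}(\Theta0)>2\Gamma^{-2}$.* Start a walk at $(\omega,\nu)=(0,n+N-1)$. Move to $(\omega+he,\nu-1)$ as long as some signed coordinate vector $e$ of $\mathbb R^k$ satisfies
$$\hat f_{\nu-1}(\Theta(\omega+he))>\hat f_\nu(\Theta\omega)\big(1+2\beta h\langle\omega,e\rangle+3\beta^2h^2\big).\tag{3.10}$$
Consider the potential
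$$\Phi=\ln\big(\Gamma^2\hat f_\nu(\Theta\omega)\big)-\beta|\omega|^2.$$
For $|\omega|\le1/4$, the last factor in (3.10) is at least $\exp(2\beta h\langle\omega,e\rangle+2\beta h^2)$, because $\exp(s)\le1+s+s^2$ for $|s|\le1$. So each move from such a point increases $\Phi$ by at least $\beta h^2$.

Initially $\Phi>\ln2$, and the first term of $\Phi$ never exceeds $\ell$. By induction, throughout the walk,
$$|\omega|\le\sqrt{\ell/\beta}=\frac1{4d},\qquad\hat f_\nu(\Theta\omega)>2\Gamma^{-2}.\tag{3.11}$$
There are at most $N-2$ moves, so all requested levels are at least $n$. If the walk ends at $\omega=0$, stop. Otherwise retain the half-space $\{\Theta\omega':\langle\omega,\omega'-\omega\rangle\le0\}$.

Every cut passes through a point $\Theta\omega$ with $|\omega|\le1/(2k)$, so Lemma 2.3 supplies the next ellipsoid.

Suppose now that some $z\in Z$ satisfies $\langle z-x_i,g_i\rangle<-\varepsilon_0$ for all proposals. Let $\mathcal B_z\subset\mathcal B$ be the Euclidean ball of $V$ with centre $\pi z$ and radius $\kappa\Gamma^{-2}$. On it, every $f_\nu$ equals $\Gamma^{-2}$. We show that the method never stops early and that every cut retains $\mathcal B_z$.

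This is clear for cuts retaining $\mathcal B$. In Case 1, every $y\in\mathcal B_z$ has $|y-z|\le\tau+\kappa\Gamma^{-2}\le\varepsilon_0$. Hence $\langle y-x,g\rangle<0$, which also excludes stopping.

In Case 2, let $(\omega,\nu)$ be the final state and put $f=f_\nu\circ\Theta$. Since (3.10) fails for every $e$, and $2/\Gamma\le\beta^2h^2$, (3.9) gives
$$f(\omega+v)\le f(\omega)\big(1+2\beta\langle\omega,v\rangle+4\beta^2h^2\big)\tag{3.12}$$
for all $v=he$. By convexity, (3.12) holds whenever $\|v\|_1\le h$.

Let $\Theta\omega'\in\mathcal B_z$. Then $|\omega'|\le1$ by induction, and $f(\omega')\le f(\omega)/2$ by (3.9) and (3.11). Put $t=h/(2d)$ and $v=-t(\omega'-\omega)$, so that $\|v\|_1\le h$ and $4\beta^2h^2=t/4$. Convexity and (3.12) give
$$(1+t)f(\omega)\le f(\omega+v)+tf(\omega')\le f(\omega)\Big(1-2\beta t\langle\omega,\omega'-\omega\rangle+\frac{3t}4\Big).$$
Thus $\langle\omega,\omega'-\omega\rangle<0$. So $\omega\ne0$, and the cut retains $\mathcal B_z$.

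The final ellipsoid therefore contains $\mathcal B_z$. Its volume is less than $e^{-d\ell}\operatorname{vol}\mathcal B$, whereas
$$\operatorname{vol}\mathcal B_z=\Big(\frac\kappa{2\Gamma^3}\Big)^k\operatorname{vol}\mathcal B\ge e^{-d\ell}\operatorname{vol}\mathcal B.$$
This is a contradiction. Step 2 uses $O(d^2\ell\log(1/\eta))$ values of the mappings $Q_\nu$, and Step 4 uses $O(d^3\ell^2N)$. Together with Step 1, this proves (★).

**Step 5.** We choose the vectors $g_i$ so as to solve the variational inequality and minimize $\Psi$.

Let $x$ be a proposal and let $z\in\mathfrak F\cap\mathbb B$. If $\|x\|>2$, answer $g=j(x)/|j(x)|$. Then $\langle z-x,g\rangle\le-d^{-1/2}<-\varepsilon_0$. Suppose from now on that $\|x\|\le2$.

In the resolvent version, put $\bar x=x$, $u=F_1x$ and $v=x-u$.

In the Lipschitz version, put $\bar x=P_Cx$. If $|x-\bar x|>\varepsilon_0$, answer $g=(x-\bar x)/|x-\bar x|$, which again gives $\langle z-x,g\rangle<-\varepsilon_0$. Otherwise, with $\lambda=2dL$, put
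$$u=P_C(\bar x-\lambda^{-1}A\bar x),\qquad v=Au-A\bar x+\lambda(\bar x-u),$$
and note that $|Au-A\bar x|\le\frac\lambda2|u-\bar x|$.

In both versions $v\ne0$ if $u\ne\bar x$, and
$$\langle y-u,Au-v\rangle\ge0\ \ (y\in C),\qquad|v|\le3dL|\bar x-u|,\qquad\langle\bar x-u,v\rangle\ge\tfrac13|v||\bar x-u|.\tag{3.13}$$
By monotonicity, $\langle z-u,v\rangle\le\langle z-u,Au\rangle\le\langle z-u,Az\rangle\le0$. If $|\bar x-u|>6\varepsilon_0$, answer $g=v/|v|$. Then
$$\langle z-x,g\rangle\le-\tfrac13|\bar x-u|+\varepsilon_0<-\varepsilon_0.$$

In the remaining case, *record* $u$. We have $|u-x|\le7\varepsilon_0$ and $|v|\le18dL\varepsilon_0$. Also $\|x-T_1x\|\le\|x-Sx\|\le\varepsilon_0$, so $\|u-T_1u\|\le15\sqrt d\,\varepsilon_0$. With (3.13), this shows that $u$ is an $\varepsilon$-solution. Take $g'\in\partial\Psi(u)$. Since $\|u\|\le3$, we have $|g'|\le\sqrt d\,L$. Answer a unit vector $g$ with $g'=|g'|g$.

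By (★), some proposal satisfies $\langle z-x,g\rangle\ge-\varepsilon_0$. It must be one at which a point $u$ was recorded, and then
$$\Psi(z)\ge\Psi(u)+\langle z-u,g'\rangle\ge\Psi(u)-8\sqrt d\,L\varepsilon_0\ge\Psi(u)-\varepsilon.$$
The recorded point with the least value of $\Psi$ therefore satisfies (3.1). □

The choice $A=0$ and $C=D=E$ gives convex minimization over a fixed point set.

**Corollary 3.2.** *Let $E$ be $q$-regular, let $T:E\to E$ be nonexpansive with a fixed point in $\mathbb B$, and let $\Psi$ be as in Theorem 3.1. A point $u$ with*
$$\|u-Tu\|\le\varepsilon,\qquad\Psi(u)\le\min_{F(T)\cap\mathbb B}\Psi+\varepsilon$$
*can be found with a number of evaluations of $T$ and $\Psi$ polynomial in $q$, $d$ and $\log(2L/\varepsilon)$.*

For a box in $\ell_p^d$, coordinatewise truncation is a nonexpansive retraction. Composing $T$ with it gives a mapping on the whole space with the same fixed points, so no neighbourhood is needed.

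**Corollary 3.3.** *Let $1<p<\infty$, and let $C\subset\ell_p^d$ be a product of closed intervals. Let $T:C\to C$ be nonexpansive, let $A$ be monotone and $L$-Lipschitz, and let $\Psi$ be as in Theorem 3.1. Under (C2), an $\varepsilon$-solution satisfying (3.1) can be found with a number of evaluations polynomial in $p$, $1/(p-1)$, $d$ and $\log(2L/\varepsilon)$.*

For even $p$, the centerpoints can be replaced by an efficient computation.

**Corollary 3.4.** *In Theorem 3.1, let $D=E=\ell_p^d$ with $p$ an even integer, and let $T$ and $A$ be $L$-Lipschitz. Then the method can be implemented so that the number of evaluations of $T$, $A$, $P_C$ and $\Psi$, and the number of real arithmetic operations, comparisons and square roots, are polynomial in $p$, $d$ and $\log(2L/\varepsilon)$.*

*Proof.* Take $C_0=E$ and $q=3p$. Norms are compared through their $p$th powers, and $j(x)$ is a positive multiple of $(x_l^{p-1})_l$. Only Lemma 2.7 then needs to be replaced.

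Use the notation of that lemma. Let $y^*=T_rx$, which in Step 1 satisfies $\|y^*\|\le\Gamma-1$. Identify $d$-tuples $\varphi=(\varphi_l)$ of polynomials of degree less than $p$ with their coefficient vectors in $\mathbb R^{dp}$. Put $\varphi_l^*(t)=(t-y_l^*)^{p-1}$ and $\mu=(\xi/L')^p$. Then
$$|\varphi^*|\le\Gamma^p-1,\qquad\varphi_l^*(\Gamma)\ge1,\qquad\varphi_l^*(-\Gamma)\le-1.$$

Run the ellipsoid method from the ball of radius $\Gamma^p$ about $0$, and let $\varphi$ be the current centre. If $\varphi$ lies outside that ball, or $\varphi_l(\Gamma)\le0$ or $\varphi_l(-\Gamma)\ge0$ for some $l$, make the corresponding central cut. Otherwise, find by bisection $y_l\in[-\Gamma,\Gamma]$ with $|\varphi_l(y_l)|\le\mu/(2d)$. Evaluate $v=G_ry-x$, and stop if $\|v\|\le\xi$.

If $\|v\|>\xi$, consider the linear functional $\Lambda(\varphi')=\sum_lv_l\varphi_l'(y_l)$. By (2.3),
$$\Lambda(\varphi^*)\ge\|y-y^*\|^p\ge(\|v\|/L')^p\ge\mu\|v\|,\qquad\Lambda(\varphi)\le\tfrac12\mu\|v\|.$$
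Retain the half-space $\Lambda(\varphi')\ge\Lambda(\varphi)$. The Euclidean norm of $\Lambda$ is at most $dp\Gamma^p\|v\|$. Hence this cut, like the others, retains the ball of radius $\mu/(2dp\Gamma^p)$ about $\varphi^*$. By Lemma 2.3, the procedure stops after $O(d^2p^3\log(\Gamma L'/\xi))$ iterations. □

## 4. Lower bound theorems

We now show that the neighbourhood in (C3), the dependence on $d$, and some assumption on the norm are all necessary. A *query* returns $Tx$, or $T_rx$ for any chosen $r>0$. The set $C$ and the mapping $A$ are known in advance. The unbalanced two-valued vectors used below come from Opial's example in $L^p$ [17].

**Theorem 4.1.** *Let $1<p<\infty$ and $p\ne2$. There are $c_p,\varepsilon_p>0$ such that the following hold for all sufficiently large $d$. In each part, the method is required to work for every nonexpansive $T:C\to C$ with $\mathfrak F\cap\mathbb B\ne\emptyset$.*

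*(i) In $\ell_p^d$ there are a polytope $C$ with $0\in C\subset\mathbb B$ and a constant mapping $A$ such that every randomized method that queries only points of $C$, and finds an $\varepsilon_p$-solution with probability at least $1/2$, needs at least $e^{c_pd}$ queries in the worst case.*

*(ii) For $C=\ell_p^d$ there is an affine monotone $A$ such that every deterministic method needs at least $c_pd$ queries to find an $\varepsilon_p$-solution.*

*(iii) For $C=\ell_\infty^d$ there is an affine monotone $A$ such that every randomized method needs at least $2^{d-2}-1$ queries to find a $\frac14$-solution with probability at least $1/2$.*

*Proof.* If $T$ vanishes on the segment $[0,x]$, then $T_rx=x/(1+r)$. So all queries at $x$ are answered as for the zero mapping, and $\|x-T_1x\|=\|x\|/2$.

Let $b=1/2$ if $p>2$, and $b=2$ if $p<2$, so that $b^{p-1}<b$. Let $\phi=d^{1/p-1}(1,\dots,1)$, a functional of norm one on $\ell_p^d$.

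(i) Choose $\lambda\in(0,1)$ with $\lambda b^{p-1}<1-\lambda<\lambda b$. For $I\subset\{1,\dots,d\}$ of size $\lfloor\lambda d\rfloor$, let $u_I$ be the normalization of the vector equal to $b$ on $I$ and to $-1$ elsewhere. The number $\langle u_I,\phi\rangle$ does not depend on $I$ and has a positive limit as $d\to\infty$. If $|I\cap I'|/d\to\lambda^2$, then
$$\langle u_{I'},Ju_I\rangle\to\frac{(\lambda b-1+\lambda)(\lambda b^{p-1}-1+\lambda)}{\lambda b^p+1-\lambda}<0.$$
For independent uniform $I,I'$ and fixed $s>0$, Hoeffding's inequality for sampling without replacement [18] bounds the probability that $\big||I\cap I'|-\lambda^2d\big|>sd$ by $2e^{-s^2d/2}$ for large $d$. A union bound gives constants $\theta,c'>0$, depending only on $p$, and unit vectors $u_1,\dots,u_m$ with $m\ge e^{c'd}$ such that
$$\langle u_1,\phi\rangle=\dots=\langle u_m,\phi\rangle\ge\theta,\qquad\langle u_l,Ju_i\rangle\le-\theta\quad(l\ne i).$$
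Put
$$C=\operatorname{conv}\{0,u_1,\dots,u_m\},\qquad A\equiv-\phi,\qquad T^{(i)}x=\max\{\langle x,Ju_i\rangle,0\}\,u_i.$$
Each $T^{(i)}$ is a nonexpansive self-mapping of $C$, and $u_i$ is a common solution.

If $x=\sum t_lu_l\in C$ with $t_l\ge0$, then $\langle x,Ju_i\rangle\le(1+\theta)t_i-\theta\sum t_l$. Hence $T^{(i)}$ vanishes on $[0,x]$ for all but at most $1+1/\theta$ indices $i$. When it does vanish there, $x$ is not an $\varepsilon$-solution for $\varepsilon<\theta/4$, because (2.5) would give
$$\theta-2\varepsilon\le\langle x,\phi\rangle\le\|x\|\le2\varepsilon.$$

Fix the random choices of a method making at most $n$ queries, and run it with the answers of the zero mapping. Consider its queries together with its output. For all but $(n+1)(1+1/\theta)$ indices $i$, the run on $T^{(i)}$ is identical and fails. Averaging over $i$ and over the random choices gives $(n+1)(1+1/\theta)\ge m/2$.

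(ii) Put $\alpha=(b-b^{p-1})/(1+b^{p-1})>0$ and $Ax=(\langle x,\phi\rangle-\alpha/4)\phi$. Run the method with the answers of the zero mapping, obtaining queries $x_1,\dots,x_n$ and an output $x_{n+1}$. Let $g$ be a vertex of the nonempty polytope
$$\{g\in[-1,b^{p-1}]^d:\ g\perp x_1,\dots,x_{n+1},\phi\}.$$
All but at most $n+2$ coordinates of $g$ are endpoints of the interval. Put $w_l=\operatorname{sgn}(g_l)|g_l|^{1/(p-1)}$. At both endpoints, $w_l=(1+\alpha)g_l+\alpha$. Since $\sum g_l=0$, we get $\sum w_l\ge\alpha d/2$ when $n\le c_pd$, with $c_p$ small and $d$ large.

As $\|w\|\le2d^{1/p}$, the unit vector $u=w/\|w\|$ satisfies $\langle u,\phi\rangle\ge\alpha/4$. Moreover, $Ju$ is a multiple of $g$. So the norm-one projection $Tx=\langle x,Ju\rangle u$ vanishes at $x_1,\dots,x_{n+1}$, and a point of $[0,u]$ is a common solution. If $x_{n+1}$ were an $\varepsilon$-solution, then $\alpha/4-\varepsilon\le\|x_{n+1}\|\le2\varepsilon$. This is impossible for $\varepsilon<\alpha/12$.

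(iii) Put $Ax=(\langle x,e_1\rangle-1)e_1$. For $u\in\{-1,1\}^d$ with first coordinate $1$, put
$$T^{(u)}x=\max\{1-\|x-u\|_\infty,0\}\,u.$$
This mapping is nonexpansive, and $u$ is a common solution. Unless $x$ has the sign pattern of $u$, the mapping vanishes on $[0,x]$, and (2.5) would then force $1-\varepsilon\le\|x\|_\infty\le2\varepsilon$. The counting argument of (i) gives $n+1\ge2^{d-2}$. □

**Remark 4.2.** In a Hilbert space, start from $x_1=0$ and put $y_n=F_1x_n$, $x_{n+1}=T_1y_n$, which is the composition underlying (1.3). Under (C2), firm nonexpansiveness gives $\sum_n(|x_n-y_n|^2+|y_n-x_{n+1}|^2)\le1$. So an $\varepsilon$-solution appears within $\lceil\varepsilon^{-2}\rceil$ steps, in every dimension and without leaving $C$. Theorem 4.1(i) shows that in $\ell_p^d$, $p\ne2$, no scheme using only the data of [1, 3] has even a subexponential worst-case bound. Under (C1)–(C3), Theorem 3.1 restores a polynomial bound. For $1<p<\infty$, Corollary 3.3 extends the polynomial query bound of [11] from finding one approximate fixed point to constrained optimization over the fixed point set. The exponent $c$ in (3.2) is large, and we have not tried to reduce it. We do not know whether Corollary 3.4 holds for every $p\in(1,\infty)$.
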